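\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Optimal Order of Convergence of Projection Methods for Smooth Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a projection method can converge to the intersection of an affine subspace and a $C^2$ manifold of codimension $m$ that meet transversally. We give a Lyapunov surrogate method with memory that uses one projection onto each set per iteration and converges locally with order $\tau_m$, the positive root of $\tau^m=\tau^{m-1}+1$, whatever the ambient dimension. It does not need to know $m$, and solutions need not be isolated. This order is optimal among deterministic methods that project only points of the affine subspace, and among all deterministic projection methods when $m\le2$. For large $m$, no deterministic projection method saves more than a vanishing fraction of the projections, or asymptotically more than half of them if the manifold is analytic. A variant for two curved manifolds uses only the Douglas--Rachford operator.
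\end{abstract}

\section{Introduction}
Given closed sets $A,B\subseteq\R^n$, the feasibility problem asks for a point of $A\cap B$. In phase retrieval, in low-rank matrix completion, and in every product space reformulation, one set is affine and the other is accessed through its projection. On transversal manifolds, alternating projections and the Douglas--Rachford method (DR) converge locally at a linear rate \cite{LM,Phan}.

Two families of centring methods aim to do better with the same information. One is the circumcentered reflection method (CRM) \cite{BBS}. The other is the Lyapunov surrogate method of Lindstrom \cite{Lin}, which was suggested by the Lyapunov functions of \cite{Ben,DT}. For a line and a plane curve, quadratic convergence was proved for CRM in \cite{DHL}, and for the Lyapunov surrogate method by Collard and Lindstrom \cite{CL1}, who asked what happens in higher dimensions. They have since obtained finite recovery for two affine subspaces \cite{CL2}, and Bello-Cruz \cite{BC} has proved quadratic convergence of centralised CRM for convex sets whose boundaries are $C^2$ hypersurfaces.

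In higher codimension, a projection reveals only one of many normal directions. Quadratic convergence is possible if whole tangent spaces are supplied \cite{SS}. Otherwise one can collect hyperplanes from successive projections, as do Pang \cite{Pang} and Charisopoulos and Davis \cite{CD}. The guarantee in \cite{CD} allows $n$ evaluations for each squaring of the error, which is order $2^{1/n}$ per evaluation. Even a cycle of $m$ evaluations, where $m$ is the codimension, would give only $2^{1/m}$.

In this paper, we attain order $\tau_m$ per projection (Theorem~\ref{thm:upper}) and prove matching lower bounds (Theorem~\ref{thm:lower}). The orders for $m=1,2$ are $2$ and the golden ratio. For large $m$, the number of projections that is necessary and sufficient for accuracy $\eps\to0$ is
\[
(1+o(1))\,\frac{m}{\log m}\,\log\log\frac1\eps .
\]
In particular, no deterministic method with a fixed number of projections per iteration converges quadratically in every codimension.

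Our closest antecedents outside feasibility concern $n$ equations with an isolated regular root. There the secant method has order $\tau_{n+1}$ if its steps remain uniformly independent \cite{OR}; see \cite{Jan} for its optimality under conditions on the position of the iterates. Griewank, Schlenkrich and Walther \cite{GSW} reached $\tau_{n+1}$ without independence, using products with the transposed Jacobian. We also need no independence, but we use no derivatives, and the index $n+1$ becomes $m$. Our determinant argument is of a kind familiar from least squares estimation \cite{LW}. Limits on the order of arbitrary methods go back to Brent, Winograd and Wolfe \cite{BWW} for scalar equations, and our lower bound uses a resisting oracle in the sense of \cite{NY}. The new difficulty is that a projection returns both a point and a normal vector, and a method that leaves $A$, as DR does, can steer the two separately.

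\section{Preliminaries}
For a nonempty closed set $S\subseteq\R^n$, let $d(x,S)$ be the distance from $x$ to $S$, let $P_S$ be any selector of the nearest point map, and put $R_S:=2P_S-I$. If $S$ is a manifold near $p$, then $\Tan_pS$ is its tangent space. For positive definite $V$ we write $\|u\|_V^2:=\ip{Vu}{u}$.

\subsection{Douglas--Rachford and Lyapunov Surrogate Methods}
DR iterates the operator $T:=\frac12(I+R_BR_A)$. If both sets are affine, then $R_BR_A$ is an isometry that fixes $A\cap B$, and so every solution lies on the hyperplane
\begin{equation}\label{eq:hyp}
\{u:\ip{x-Tx}{u-Tx}=0\}.
\end{equation}
The Lyapunov surrogate update of $x$ is the point of the plane through $x,Tx,T^2x$ that lies on the hyperplanes \eqref{eq:hyp} for both $x$ and $Tx$ \cite{Lin,CL1}. It costs two evaluations of $T$.

\subsection{Projection Methods and Their Order}
Fix an affine subspace $A$. A \emph{projection method} is any deterministic rule that, from a starting point $x_0\in A$ and the answers $P_Bz_1,\dots,P_Bz_k$ to its first $k$ queries, produces an estimate $x_k$ and a new query $z_{k+1}\in\R^n$. The rule knows $A$, and has unlimited memory and computing power. A method that stops is regarded as repeating its last query and estimate. We call the method \emph{confined} if all its queries lie in $A$, as they do for alternating projections.

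The \emph{order} of a run is the supremum of those $\mu>1$ for which
\[
d(x_k,A\cap B)\le\exp(-\mu^k)\quad\text{for all large }k,
\]
and is $1$ if there are none. This is the usual R-order, counted per projection. For $\theta>0$, let $\tau_m(\theta)>1$ be the positive root of
\[
\tau^m=\tau^{m-1}+\theta,\qquad\text{and put }\tau_m:=\tau_m(1).
\]

\section{Convergence with Order $\tau_m$}
Let $A,B$ be closed and $\bar x\in Z:=A\cap B$. We work under either of the following assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $A$ is affine. Near $\bar x$, both $B$ and $Z$ are $C^2$ submanifolds, and $\Tan_pZ=\Tan_pA\cap\Tan_pB$ for $p\in Z$. We set $E:=A$ and
\[
r(x):=x-P_AP_Bx,\qquad \ell_{x,y}(u):=\ip{x-P_Bx}{u-P_By}.
\]
\item\label{A2} $A$ and $B$ are $C^2$ submanifolds near $\bar x$ and are transversal there, meaning that $\Tan_{\bar x}A+\Tan_{\bar x}B=\R^n$. We set $E:=\R^n$ and
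\[
r(x):=x-Tx,\qquad \ell_{x,y}(u):=\ip{x-Tx}{u-Ty}+\ip{y-Ty}{Ty-Tx}.
\]
\end{enumerate}
In both cases, let $m:=\dim E-\dim Z\ge1$. An affine subspace and a transversal $C^2$ manifold $B$ satisfy \ref{A1} with $m=\operatorname{codim}B$. Assumption \ref{A1} also admits overdetermined problems, for which $m$ is smaller.

For $x,y\in E$, the function $\ell_{x,y}$ is affine on $E$ with gradient $r(x)$. Under \ref{A1}, its zero set is the hyperplane tangent to $B$ at $P_Bx$ with normal $x-P_Bx$, translated to pass through $P_By$. Under \ref{A2}, it is a translate of \eqref{eq:hyp}, and equals \eqref{eq:hyp} when $y=x$. The purpose of the translation is to let a good point $y$ correct the hyperplane found at an older point $x$.

We now define the method. Start from $y_0=x_0\in E$, and write
\[
r_j:=r(x_j),\qquad \eps_k:=\|r(y_k)\|,\qquad \lambda_k:=(k+1)^5/\eps_0 .
\]
Stop if $\eps_k=0$. Otherwise minimise a quadratic surrogate:
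\begin{equation}\label{eq:method}
x_{k+1}:=\operatorname*{argmin}_{u\in E}Q_k(u),\qquad
Q_k(u):=\|u-y_k\|^2+\frac1{\lambda_k}\sum_{j=0}^k\frac{\ell_{x_j,y_k}(u)^2}{\|r_j\|^4}.
\end{equation}
Set $y_{k+1}:=x_{k+1}$ if $\|r_{k+1}\|<\eps_k$, and $y_{k+1}:=y_k$ otherwise. Thus $\eps_k=\min_{j\le k}\|r_j\|$. Each iteration takes one new evaluation of $r$ and the solution of a linear system of size at most $k+1$. Under \ref{A1}, this is a confined projection method.

\begin{lemma}\label{lem:key}
Put $\eta_k:=\lambda_k\eps_k^2$. There are $K,C\ge1$ such that $d(x,Z)\le K\|r(x)\|$ and $\|r(x)\|\le K\|x-\bar x\|$ for $x\in E$ near $\bar x$, and such that the following holds for all $x_0\in E$ near $\bar x$ and all $k$. If $0<\eta_j\le1$ for $0\le j\le k$, then
\begin{align}
\|x_{j+1}-y_j\|&\le K\eps_j&&(0\le j\le k),\label{eq:step}\\
\eta_k&\le C^{k+1}\eta_0\prod_{j=0}^{k-m}\eta_j&&(\text{provided }k\ge m).\label{eq:product}
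\end{align}
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \ref{A1} or \ref{A2}, and let $x_0\in E$ be sufficiently close to $\bar x$. Then \eqref{eq:method} either stops at a point of $A\cap B$, or converges to some $x^*\in A\cap B$ with
\[
\|x_{k+1}-x^*\|\le\exp\big(-\tfrac12\tau_m^k\big)\qquad\text{for all }k\ge0.
\]
In particular, its order is at least $\tau_m$.
\end{theorem}
\begin{proof}
Write $\tau:=\tau_m$, $\Lambda:=\max\{32,C^{m+1}\}$ and $\zeta_k:=\Lambda\eta_k$. For $k<m$ we have $\eta_k\le m^5\eps_0$. Since $\eps_0\to0$ as $x_0\to\bar x$, we may assume that $\zeta_k\le\exp(-\tau^{m-1})$ for these $k$.

We claim that $\zeta_k\le\exp(-\tau^k)$ for as long as the method runs. Let $k\ge m$ with $\eps_k>0$, and suppose the claim holds for smaller indices. Then $\eta_j\le1/32$ for $j<k$, and $\eta_k\le32\eta_{k-1}\le1$. Since $k+1\le(m+1)(k-m+1)$, inequality \eqref{eq:product} gives
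\[
\zeta_k\le\zeta_0\prod_{j=0}^{k-m}\zeta_j\le\exp\Big(-\tau^{m-1}-\sum_{j=0}^{k-m}\tau^j\Big)=\exp(-\tau^k).
\]
The last sum telescopes because $\tau^j=\tau^{j+m}-\tau^{j+m-1}$. This proves the claim, and hence
\[
\eps_k\le\sqrt{\eps_0}\,(k+1)^{-5/2}\exp(-\tau^k/2).
\]
By \eqref{eq:step}, all iterates lie within $2K\sqrt{\eps_0}$ of $x_0$, so $d(y_k,Z)\le K\eps_k$. If the method stops, it therefore stops in $Z$. Otherwise $(y_k)$ converges to some $x^*\in Z$, and
\[
\|x_{k+1}-x^*\|\le K\eps_k+K\sum_{j\ge k}\eps_j\le3K\sqrt{\eps_0}\exp(-\tau^k/2).
\]
It remains to take $x_0$ so close to $\bar x$ that $3K\sqrt{\eps_0}\le1$.
\end{proof}

\section{Optimality}
In this section $A:=\R^m\times\{0\}\subset\R^{2m}$. We consider three cases, each of which specifies a smoothness class and a number $\theta$.
\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} Class $C^2$ and $\theta=1$, where either the method is confined or $m\le2$.
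\item\label{C2} Class $C^q$ for an integer $q\ge2$, and $\theta=2(q-1)$.
\item\label{C3} The real-analytic class, and $\theta=8m$.
\end{enumerate}

Let $\D\subset\R^m$ be the closed ball of radius $3$ about $0$. Let $\F$ be the set of $C^2$ maps $f:\D\to\R^m$ with $\|f\|,\|f'\|,\|f''\|\le1/400$ on $\D$. Our hard instances are
\[
B_f:=G_f\cup O,\qquad G_f:=\{(s+f(s),s):s\in\D\},\qquad O:=\{(t,\sigma):\|\sigma\|\ge1\}.
\]
The only solution is $\bar x=(f(0),0)$. Near it, $B_f$ is a manifold of codimension $m$ that is transversal to $A$ and as smooth as $f$. The set $O$ makes distant queries uninformative. Indeed, every point is within distance $1$ of $O$, so any point outside
\[
\Omega:=\{(t,\sigma):\|\sigma\|\le1,\ \|t-\sigma\|\le2\}
\]
either lies in $O$ or is closer to $O$ than to $G_f$.

For $z=(t,\sigma)\in\Omega$, the function $s\mapsto\|t-s-f(s)\|^2+\|s-\sigma\|^2$ is strongly convex on $\D$, and its value at $(t+\sigma)/2$ is less than $9/4$. Its minimiser $s$ is therefore interior to $\D$, and $w:=t-s-f(s)$ has $\|w\|<3/2$. We call $(s,w)$ the \emph{foot} of $z$ for $f$. It is the unique solution in $\D\times\R^m$ of
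\begin{equation}\label{eq:foot}
t=s+w+f(s),\qquad \sigma=s-w-f'(s)^\top w,
\end{equation}
and $P_{G_f}z=(t-w,s)$. Fix a selector for $O$, and break ties in favour of $G_f$. Then $P_{B_f}z$ depends on $f$ only through the foot when $z\in\Omega$, and does not depend on $f$ when $z\notin\Omega$.

\begin{lemma}\label{lem:resist}
Fix one of the cases \ref{C1}--\ref{C3}, and let $f_0:=0$. Suppose that points $z_1,z_2,\ldots\in\Omega$ are presented in turn, where $z_k$ may depend on $f_0,\dots,f_{k-1}$. In case \ref{C1} with $m\ge3$, suppose that they lie in $A$. Then $f_k\in\F$ can be chosen after seeing $z_k$ so that:
\begin{enumerate}[label=(\roman*)]
\item $f_k$ converges in $C^2(\D)$ to some $f\in\F$ of the specified smoothness;
\item $z_k$ has the same foot for $f_k$ as for $f$;
\item for each $\mu>\tau_m(\theta)$ there is $C_\mu$ with $\|z_k-(f(0),0)\|\ge\exp(-C_\mu\mu^k)$ for all $k$.
\end{enumerate}
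\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

To rule out a local convergence theorem, a single instance must defeat starting points arbitrarily close to its solution. We arrange this by interleaving runs.

\begin{theorem}\label{thm:lower}
Fix a projection method and one of the cases \ref{C1}--\ref{C3}. There are an $f\in\F$ of the specified smoothness and a sequence of starting points in $A$, converging to $\bar x$, from each of which the method applied to $A$ and $B_f$ has order at most $\tau_m(\theta)$.
\end{theorem}
\begin{proof}
We generate the points $z_k$ of Lemma~\ref{lem:resist} from countably many runs of the method. Proceed in phases, each devoted to one run, so that every run receives infinitely many phases.

Suppose that a phase begins after $N$ points have been presented. If its run is new, start it at $(f_N(0),0)$. Continue the run for $(N+1)^2$ queries. Present each query as the next $z_k$, presenting $0$ instead if the query is outside $\Omega$, and answer it using $B_{f_k}$. End the phase by presenting the projection of the run's current estimate onto the convex set $A\cap\Omega$.

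By (ii), every run is a true run on $B_f$. By (i), the starting points tend to $\bar x$. At the end of a phase, the run has made some number $j\ge(N+1)^2$ of queries in total, and at most $j+\sqrt j$ points have been presented. Projection onto $A\cap\Omega$ does not increase the distance to $\bar x$, so (iii) gives
\[
\|x_j-\bar x\|\ge\exp\big(-C_\mu\mu^{j+\sqrt j}\big).
\]
In each run this holds for infinitely many $j$. Its order is thus at most $\mu$ for every $\mu>\tau_m(\theta)$.
\end{proof}

\begin{corollary}\label{cor:opt}
Consider the supremum of the local orders that a method can guarantee on all problems satisfying \ref{A1} with a given $m$. For confined methods it equals $\tau_m$. For arbitrary projection methods, call it $\mu_m$. Then
\[
\mu_1=2,\qquad \mu_2=\frac{1+\sqrt5}2,\qquad \tau_m\le\mu_m\le\tau_m(2),
\]
and $m\log\mu_m=\log m-\log\log m+O(1)$. This expansion remains true if $B$ is required to be $C^q$ near $\bar x$, for any fixed $q\ge2$. If $B$ is required to be analytic there, then
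\[
(1-o(1))\log m\le m\log\mu_m\le(2+o(1))\log m .
\]
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to estimate $\xi:=m\log\tau_m(\theta)$, which solves $e^\xi m(1-e^{-\xi/m})=\theta m$. For $1\le\theta\le8m$ this gives $\xi=O(\log m)$, then $\xi e^\xi=(1+o(1))\theta m$, and so $\xi=\log(\theta m)-\log\log(\theta m)+o(1)$.
\end{proof}

\section{Examples}
The table compares three orders per projection for $C^2$ manifolds. Its entries come from the formulas above; we report no numerical experiments.
\begin{center}
\begin{tabular}{l|cccccc}
$m$&1&2&3&6&10&100\\\hline
One squaring per $m$ projections&2&1.414&1.260&1.122&1.072&1.007\\
Method \eqref{eq:method}, optimal if confined&2&1.618&1.466&1.285&1.197&1.035\\
Upper limit for all methods&2&1.618&1.696&1.388&1.256&1.040
\end{tabular}
\end{center}

\subsection{Plane Curves}
For a line and an analytic graph, the theorem of \cite{CL1} gives order $\sqrt2$ per evaluation of $T$. Any two transversal $C^2$ plane curves satisfy \ref{A2} with $m=2$, so Theorem~\ref{thm:upper} raises this to $(1+\sqrt5)/2$, still using $T$ alone. If one curve is a line and the projections are available separately, then \ref{A1} gives order $2$, as CRM does in \cite{DHL}. Theorem~\ref{thm:lower} shows that no deterministic method improves on this over all $C^2$ curves.

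\subsection{Semidefinite Feasibility}
In the space of symmetric $N\times N$ matrices, fix $1\le c<N$ and let
\[
A:=\{X:\operatorname{diag}X=\mathbf 1\},\qquad B:=\{X\succeq0:\operatorname{rank}X\le N-c\}.
\]
Near a solution $\bar X$ of rank $N-c$, the set $B$ is a manifold with normal space $\{Y:Y\bar X=0\}$ at $\bar X$, of dimension $c(c+1)/2$. A matrix normal to $A$ is diagonal, and a diagonal $Y$ with $Y\bar X=0$ vanishes because $\bar X_{ii}=1$. The sets are therefore transversal, and \eqref{eq:method} has order at least $\tau_{c(c+1)/2}$ for every $N$. The same holds for $A=\{X:X_{11}=1\}$. The case $c=1$ comprises Settings 2 and 3 of \cite{CL1}, where we obtain order $2$ with one eigendecomposition per iteration.

\section{Conclusion}
In the worst case, the local speed of projection methods is governed by codimension. A Lyapunov surrogate that keeps and translates its old hyperplanes attains the optimal order among confined methods, and an asymptotically optimal projection count among all deterministic methods. We have not determined the exact order for unconfined methods when $m\ge3$, nor for classes smoother than $C^2$. Our results are local and assume exact arithmetic, so globalisation and finite precision also remain to be studied.

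\appendix
\section*{Appendix A: Supporting Lemmas for Theorem~\ref{thm:upper}}
Translate so that $\bar x=0$. Then $E$ is a linear space.

\begin{lemma}\label{lem:local}
There are $\kappa\ge1$ and linear maps $H_p:E\to E$ such that, for all $p\in Z$ and $x,y\in E$ near $\bar x$:
\begin{enumerate}[label=(\alph*)]
\item $\|r(x)-H_p(x-p)\|\le\kappa\|x-p\|^2$;
\item $\|H_p\|\le1$, both $H_p$ and $H_p^\top$ vanish on $\Tan_pZ$, and $\ip{H_pu}{u}\ge\|u\|^2/\kappa$ for $u\in E$ orthogonal to $\Tan_pZ$;
\item $|\ell_{x,y}(p)|\le\kappa\|y-p\|\,(\|x-p\|+\|y-p\|)^2$;
\item $d(x,Z)\le2\kappa\|r(x)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be $A$ or $B$, and let $\Pi^S_p$ be the orthogonal projector onto $\Tan_pS$. For $b,p\in S$ near $\bar x$, the $C^2$ assumption gives $(I-\Pi_p^S)(b-p)=O(\|b-p\|^2)$ and $\Pi_b^S-\Pi_p^S=O(\|b-p\|)$. Take $b=P_Sx$, where $x\in\R^n$ is near $\bar x$. Then $\|x-b\|\le\|x-p\|$ and $\Pi_b^S(x-b)=0$, so
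\begin{equation}\label{eq:expand}
P_Sx-p-\Pi_p^S(x-p)=(I-\Pi^S_p)(b-p)+(\Pi^S_b-\Pi^S_p)(x-b)=O(\|x-p\|^2),
\end{equation}
uniformly in $p$. Put $\hat x:=x-p$ and $\hat y:=y-p$.

Under \ref{A1}, let $H_p$ be the restriction of $P_A(I-\Pi_p^B)$ to $A$. It is symmetric and positive semidefinite, with kernel $\Tan_pZ$. When \eqref{eq:expand} is substituted into $\ell_{x,y}(p)$, the leading term is $-\ip{(I-\Pi^B_p)\hat x}{\Pi^B_p\hat y}=0$.

Under \ref{A2}, let $U_p:=(2\Pi_p^B-I)(2\Pi_p^A-I)$, $H_p:=(I-U_p)/2$ and $L_p:=I-H_p$. As $U_p$ is orthogonal, $\ip{H_pu}{L_pu}=0$ for all $u$, so $\ip{H_pu}{u}=\|H_pu\|^2$. Both $H_p$ and $H_p^\top$ have kernel $\{u:\Pi_p^Au=\Pi_p^Bu\}$, which is $\Tan_pZ$ by transversality. By \eqref{eq:expand}, $Tx-p=L_p\hat x+O(\|\hat x\|^2)$. The leading term of $\ell_{x,y}(p)$ is now
\[
\ip{H_p\hat y}{L_p\hat y}-\ip{H_p\hat x}{L_p\hat y}-\ip{H_p\hat y}{L_p\hat x},
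\]
which vanishes by polarisation.

In both cases $\|H_p\|\le1$, and \eqref{eq:expand} gives (a). The remaining terms of $\ell_{x,y}(p)$ are $O(\|\hat x\|^2\|\hat y\|+\|\hat x\|\|\hat y\|^2+\|\hat y\|^3)$, which gives (c). The symmetric part of $H_p$ is positive semidefinite and continuous in $p$, and its kernel $\Tan_pZ$ has constant dimension. This completes (b). For (d), take $p=P_Zx$, so that $x-p\perp\Tan_pZ$. Then (a) and (b) give $\|r(x)\|\ge d(x,Z)/\kappa-\kappa\,d(x,Z)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $K:=5\kappa$. The two bounds involving $r(x)$ follow from Lemma~\ref{lem:local}. Below, $C$ denotes constants that depend only on $\kappa$ and $m$, and (a)--(d) refer to that lemma. Define
\[
g_j:=\frac{r_j}{\|r_j\|^2},\qquad V_i:=I+\frac1{\lambda_i}\sum_{j=0}^ig_jg_j^\top,\qquad p_i:=P_Zy_i,
\]
with $V_i$ acting on $E$. Then $Q_i(u)=Q_i(x_{i+1})+\|u-x_{i+1}\|_{V_i}^2$.

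\emph{Step 1: the surrogate is small at $p_i$.} Let $i\le k$, and suppose that \eqref{eq:step} holds for $j<i$. Since $\eta_j\le1$, we have $\sum_{j\le k}\eps_j\le2\sqrt{\eps_0}$. Hence $x_0,\dots,x_i$ and $p_i$ lie where Lemma~\ref{lem:local} applies, once $x_0$ is close enough to $\bar x$. By (d), $\|y_i-p_i\|\le2\kappa\eps_i$.

For $j\le i$, either $y_j=x_j$, or $y_j=y_{j-1}$ and $\|r_j\|\ge\eps_{j-1}$. Either way $\|x_j-y_j\|\le K\|r_j\|$. Also $\|y_j-y_i\|\le K(i-j)\|r_j\|$, so
\[
\|x_j-p_i\|\le2K(i+1)\|r_j\|.
\]
It follows from (c) that $|\ell_{x_j,y_i}(p_i)|\le C(i+1)^2\eps_i\|r_j\|^2$. It follows from (a) and (b) that $|\ip{g_j}{u}|\le C(i+1)^2\|u\|$ for $u\in\Tan_{p_i}Z$. Summing the squares over $j$ gives $Q_i(p_i)\le(4\kappa^2+C\eps_0)\eps_i^2$ and $\|u\|_{V_i}^2\le(1+C\eps_0)\|u\|^2$. Once $C\eps_0\le1$, we obtain
\begin{equation}\label{eq:V}
\|x_{i+1}-p_i\|_{V_i}\le3\kappa\eps_i,\qquad \|u\|_{V_i}^2\le2\|u\|^2\quad(u\in\Tan_{p_i}Z).
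\end{equation}
In particular, $\|x_{i+1}-y_i\|\le5\kappa\eps_i$. By induction, \eqref{eq:step} and \eqref{eq:V} hold for all indices up to $k$.

\emph{Step 2: each iteration enlarges the determinant.} Let $i<k$, and let $\delta$ be the component of $x_{i+1}-p_i$ orthogonal to $\Tan_{p_i}Z$. By \eqref{eq:V}, (a) and (b),
\[
\|\delta\|_{V_i}\le8\kappa\eps_i,\qquad \|r_{i+1}-H_{p_i}\delta\|\le\beta:=9\kappa^3\eps_i^2 .
\]
We claim that
\begin{equation}\label{eq:gain}
\ip{V_i^{-1}g_{i+1}}{g_{i+1}}\ge\frac1{C\eps_i^2}.
\end{equation}
If $\|\delta\|\ge2\kappa\beta$, then (b) gives $\ip{r_{i+1}}{\delta}\ge\|\delta\|^2/(2\kappa)$ and $\|r_{i+1}\|\le2\|\delta\|$. Thus $\ip{g_{i+1}}{\delta}\ge1/(8\kappa)$, and \eqref{eq:gain} follows from the Cauchy--Schwarz inequality. If $\|\delta\|<2\kappa\beta$, then $\|r_{i+1}\|\le3\kappa\beta$. Since $\lambda_i\ge i+2$ for small $\eps_0$, we also have $\|V_i\|\le(i+2)/\eta_i\le\eps_i^{-2}$. The left side of \eqref{eq:gain} is at least $\|g_{i+1}\|^2/\|V_i\|$, so the claim holds again.

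The matrix determinant lemma now gives
\[
\det\big(V_i+\lambda_i^{-1}g_{i+1}g_{i+1}^\top\big)\ge\frac{\det V_i}{C\eta_i}.
\]
Replacing $\lambda_i$ by $\lambda_{i+1}$ turns the matrix on the left into $V_{i+1}$. This changes at most $i+2$ eigenvalues, multiplying each by at least $\big(\frac{i+1}{i+2}\big)^5$, so it multiplies the determinant by at least $4^{-5}$. As $\det V_0=1+1/\eta_0$, we conclude that
\begin{equation}\label{eq:detlow}
\det V_k\ge C^{-k}\eta_0^{-1}\prod_{j=0}^{k-1}\eta_j^{-1}.
\end{equation}

\emph{Step 3: only $m$ eigenvalues are large.} Let $k\ge m$. At most $k+1$ eigenvalues of $V_k$ differ from $1$. By \eqref{eq:V} and the Courant--Fischer theorem, at most $m$ of them exceed $2$. For $1\le i\le m$, restrict $V_k$ to the orthogonal complement of the last $i-1$ of $g_0,\dots,g_k$. The other $g_j$ have norm at most $1/\eps_{k-i+1}$, so the $i$th largest eigenvalue is at most
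\[
1+\frac{k+1}{\lambda_k\eps_{k-i+1}^2}\le\frac{k+2}{\eta_{k-i+1}}.
\]
Therefore $\det V_k\le2^{k+1}(k+2)^m\prod_{j=k-m+1}^k\eta_j^{-1}$. Comparison with \eqref{eq:detlow} proves \eqref{eq:product}.
\end{proof}

\section*{Appendix B: Supporting Lemmas for Theorem~\ref{thm:lower}}
The solution corresponds to $s=0$. We keep the recent feet away from it by keeping them on a hyperplane that misses the origin. The first lemma describes how a foot moves when $f$ is perturbed.

\begin{lemma}\label{lem:move}
Let $v$ be a unit vector and $\psi$ a scalar function, with $f$ and $\tilde f:=f+\psi v$ in $\F$. Let $z\in\Omega$ have feet $(s,w)$ for $f$ and $(\tilde s,\tilde w)$ for $\tilde f$. Put $X:=\psi(s)$ and $Y:=\ip vw\nabla\psi(s)$. Then $\|\tilde s-s\|\le|X|+\|Y\|$, and
\begin{align}
\|2(\tilde s-s)+Xv-Y\|&\le(|X|+\|Y\|)/100,\label{eq:ds}\\
\|2(\tilde w-w)+Xv+Y\|&\le(|X|+\|Y\|)/100.\label{eq:dw}
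\end{align}
\end{lemma}
\begin{proof}
Subtracting the two instances of \eqref{eq:foot} gives
\begin{align*}
(\tilde s-s)+(\tilde w-w)&=-Xv-\big[\tilde f(\tilde s)-\tilde f(s)\big],\\
(\tilde s-s)-(\tilde w-w)&=Y+\big[\tilde f'(\tilde s)^\top\tilde w-\tilde f'(s)^\top w\big].
\end{align*}
Let $\Delta:=\max\{\|\tilde s-s\|,\|\tilde w-w\|\}$. The norms of the two brackets sum to at most $\Delta/100$. Adding and subtracting the equations bounds the left sides of \eqref{eq:ds} and \eqref{eq:dw} by $\Delta/100$. It follows that $2\Delta\le|X|+\|Y\|+\Delta/100$, and so $\Delta\le|X|+\|Y\|$.
\end{proof}

The next lemma lets us tilt the hyperplane $\{h=0\}$ through a new foot at a controlled cost.

\begin{lemma}\label{lem:four}
Let $a,v$ be unit vectors, let $h$ be affine with $|h(0)|,\|\nabla h\|\le1$, and let $|\phi|,\|\nabla\phi\|\le1/100$ on $\D$. Suppose that the four candidates
\[
f^0:=f,\qquad f^1:=f+\phi hv,\qquad f^2:=f^0+\phi\ip a\cdot v,\qquad f^3:=f^1+\phi\ip a\cdot v
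\]
lie in $\F$. Let $z\in\Omega$ have feet $(s^i,w^i)$ for them, with $\phi(s^i)\ge\omega>0$.
\begin{enumerate}[label=(\alph*)]
\item For some $i$, we have $\omega^2|h(s^i)|\le100\,|\ip a{s^i}|$.
\item Suppose also that $\phi=\omega$ near $s^0$, and that $b$ is a unit vector with $\ip bv\ge1/2$. Then $\omega|h(s^i)|\le100\,|\ip e{s^i}|$ for some $i$ and some $e\in\{a,b\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha:=\max_i|\ip a{s^i}|$ and $\nu:=\max_{i=0,1}|\ip v{w^i}|$. Apply Lemma~\ref{lem:move} to $f^i$ and $f^{i+2}$, for $i=0,1$. Here $|X|\le\alpha/100$, and $Y$ is within $\alpha/50$ of $\ip v{w^i}\phi(s^i)a$. Taking the component along $a$ in \eqref{eq:ds} gives $0.99\,\omega|\ip v{w^i}|\le4.04\,\alpha$. Hence
\[
\omega\nu\le5\alpha,\qquad\text{and also}\qquad\|s^{i+2}-s^i\|\le\alpha+\nu .
\]
Next apply Lemma~\ref{lem:move} to $f^0$ and $f^1$. Now $X=\phi(s^0)h(s^0)$ and $\|Y\|\le\nu$, so $\|s^1-s^0\|\le|h(s^0)|+\nu$. Therefore
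\begin{equation}\label{eq:hmax}
\max_i|h(s^i)|\le2|h(s^0)|+\alpha+2\nu .
\end{equation}
The component along $v$ in \eqref{eq:dw} gives $0.99\,\omega|h(s^0)|\le5.01\,\nu$, so $\omega^2|h(s^0)|\le30\alpha$. By \eqref{eq:hmax}, $\omega^2\max_i|h(s^i)|\le71\alpha$, which proves (a).

For (b), let $\alpha'\ge\alpha$ be the maximum of $|\ip e{s^i}|$ over all $i$ and $e\in\{a,b\}$. For the pair $f^0,f^1$ we now have $\|Y\|\le\omega\nu\le5\alpha$. The component along $b$ in \eqref{eq:ds} gives $0.49\,\omega|h(s^0)|\le4\alpha'+5.05\,\alpha$, so $\omega|h(s^0)|\le19\alpha'$. By \eqref{eq:hmax}, $\omega\max_i|h(s^i)|\le49\alpha'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resist}]
\emph{Scales.} Put $l:=1$ and $q:=2$ in case \ref{C1}, and $l:=2$ in the other cases. Let $c>0$ be small, depending only on $m$ and $q$. Set $\gamma_j:=2^{-j-m}$ for $1-m\le j\le0$. For $k\ge1$, set
\[
\rho_k:=\gamma_{k-m},\qquad \gamma_k:=\frac{\omega_k^l\gamma_{k-1}}{101},\qquad
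\omega_k:=\begin{cases}c\,2^{-k}\rho_k^{q-1}&\text{in \ref{C1} and \ref{C2}},\\[1mm]
c\,2^{-k}\prod_{j=1}^{k-1}\big(\max\{\gamma_j,\rho_k\}/14\big)^2&\text{in \ref{C3}}.\end{cases}
\]
Then $(\gamma_k)$ decreases, $\rho_{k+1}\le\rho_k/2$, and $\gamma_{k-1}\le\rho_k\le1/2$.

Along with $f_k$ we construct affine functions $h_k$, starting from the constant $h_0:=\gamma_0$, with the following properties.
\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} For $1\le j\le k$, the point $z_j$ has the same foot $(s_j,w_j)$ for $f_j,\dots,f_k$, and $\|s_j\|\ge\gamma_j$.
\item\label{I2} $h_k(0)=\gamma_k$, $\|\nabla h_k\|\le1$, and $h_k(s_j)=0$ whenever $j\le k$ and $\|s_j\|<\rho_{k+1}$.
\end{enumerate}

\emph{The candidates in round $k$.} Call an index $1\le j<k$ \emph{active} if $\|s_j\|<\rho_k$. By \ref{I1}, such an index exceeds $k-m$, so at most $m-1$ indices are active. Choose a unit vector $a$ orthogonal to all active $s_j$, and a unit vector $v$ orthogonal to all active $w_j$. Fix a smooth $\chi$ that equals $1$ for $\|s\|\le1/2$ and $0$ for $\|s\|\ge1$, and let
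\[
\phi_k(s):=\begin{cases}\omega_k\chi(s/\rho_k)&\text{in \ref{C1} and \ref{C2}},\\[1mm]
c\,2^{-k}\prod_{j<k\text{ inactive}}\big(\|s-s_j\|^2/49\big)&\text{in \ref{C3}}.\end{cases}
\]
Both $\phi_k$ and $\nabla\phi_k$ vanish at every inactive $s_j$. Moreover $\phi_k(s)\ge\omega_k$ for $\|s\|<\rho_k/2$. In case \ref{C3}, this is because $\|s-s_j\|\ge\|s_j\|/2\ge\max\{\gamma_j,\rho_k\}/2$ for inactive $j$.

Form the four candidates of Lemma~\ref{lem:four} from $f_{k-1},\phi_k,h_{k-1},a,v$. Each has the form $f_{k-1}+\phi_kgv$, where $g$ is affine, $|g(0)|\le\rho_k$, $\|\nabla g\|\le2$, and $g$ vanishes at the active $s_j$. For every $j<k$, active or not,
\[
(\phi_kg)(s_j)=0\qquad\text{and}\qquad\ip v{w_j}\nabla(\phi_kg)(s_j)=0.
\]
So each candidate preserves the equations \eqref{eq:foot} of all earlier feet.

In cases \ref{C1} and \ref{C2}, the derivatives of $\phi_kg$ of order $i\le q$ are $O(\omega_k\rho_k^{1-i})=O(c2^{-k})$. In case \ref{C3}, the polynomials $\phi_k$ and $\phi_kg$ are $O(c2^{-k})$ on the ball of radius $4$ in $\mathbb C^m$, and Cauchy's estimates bound their first two derivatives on $\D$ likewise. For small $c$, therefore, all candidates lie in $\F$ and $|\phi_k|,\|\nabla\phi_k\|\le1/100$. Whichever candidates are chosen, $f_k$ converges in $C^q$, or uniformly on the complex ball in case \ref{C3}. This proves (i).

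\emph{The vector $b$ in case \ref{C1}.} If $m\le2$, take $b:=v$. Otherwise all $z_j$ lie in $A$, and we specify $v$ as follows. The map $f_{k-1}$ is affine on $\|s\|\le\rho_k$, since every earlier cutoff is constant there. Let $M:=I+f_{k-1}'(0)$. Equation \eqref{eq:foot} with $\sigma=0$ gives $s_j=M^\top w_j$ for active $j$. Hence $v:=Ma/\|Ma\|$ is orthogonal to the active $w_j$, and $\ip av\ge1/2$. Take $b:=a$.

\emph{The choice of $f_k$.} Suppose first that some candidate gives $z_k$ a foot with $\|s\|\ge\rho_k/2$. Choose it as $f_k$, and put $h_k:=(\gamma_k/\gamma_{k-1})h_{k-1}$. Both properties persist, because $\rho_k/2\ge\rho_{k+1}\ge\gamma_k$.

Otherwise Lemma~\ref{lem:four} applies, with part (b) in case \ref{C1} and part (a) in the other cases. It provides a candidate $f_k$ with foot $(s_k,w_k)$, a unit vector $e$, and a number $\xi$ such that
\[
h_{k-1}(s_k)=\xi\ip e{s_k},\qquad|\xi|\le100\,\omega_k^{-l}.
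\]
Define
\[
h_k:=\frac{\omega_k^l}{101}\big(h_{k-1}-\xi\ip e\cdot\big).
\]
Then $h_k(0)=\gamma_k$, $\|\nabla h_k\|\le1$ and $h_k(s_k)=0$, which forces $\|s_k\|\ge\gamma_k$. If $e=a$, then $h_k$ also vanishes at every active $s_j$. If $e\ne a$, then $m\le2$, so every $j<k$ has $\|s_j\|\ge\gamma_{k-1}\ge\rho_{k+1}$ and \ref{I2} asks nothing of it. Thus \ref{I1} and \ref{I2} persist. Passing to the limit in \eqref{eq:foot} proves (ii).

\emph{The rate.} Since $\bar x\in G_f$, we have
\[
\gamma_k\le\|s_k\|\le\|P_{G_f}z_k-\bar x\|\le2\|z_k-\bar x\|.
\]
It remains to show that $u_k:=-\log\gamma_k$ is $O(\mu^k)$ for $\mu>\tau_m(\theta)$. For some constant $C_0$, the definitions give
\[
u_k\le u_{k-1}+C_0k+\begin{cases}\theta u_{k-m}&\text{in \ref{C1} and \ref{C2}},\\[1mm]
4(m-1)u_{k-m}+4\sum_{j=1}^{k-m}u_j&\text{in \ref{C3}}.\end{cases}
\]
Suppose that $u_j\le C\mu^j$ for $1-m\le j<k$. Then the last term is at most $\theta C\mu^{k-m}$ in every case. For \ref{C3}, this uses $\mu>\tau_m(8m)>1+1/m$, which gives $\sum_{j=1}^{k-m}\mu^j\le(m+1)\mu^{k-m}$. Hence
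\[
u_k\le C\mu^k(\mu^{-1}+\theta\mu^{-m})+C_0k .
\]
Since $\mu^{-1}+\theta\mu^{-m}<1$, the right side is at most $C\mu^k$ when $C$ is large enough, independently of $k$. Induction proves (iii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BBS} R. Behling, J.Y. Bello Cruz and L.-R. Santos. Circumcentering the Douglas--Rachford method. \emph{Numer. Algorithms} 78, 2018.
\bibitem{BC} Y. Bello-Cruz. Q-quadratic convergence of the centralized circumcentered-reflection method under a relative interior condition. arXiv:2604.11450, 2026.
\bibitem{Ben} J. Benoist. The Douglas--Rachford algorithm for the case of the sphere and the line. \emph{J. Global Optim.} 63, 2015.
\bibitem{BWW} R. Brent, S. Winograd and P. Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.} 20, 1973.
\bibitem{CD} V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.
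\bibitem{CL1} J. Collard and S.B. Lindstrom. Quadratic convergence of a projection method for a plane curve feasibility problem. arXiv:2510.18676, 2025.
\bibitem{CL2} J. Collard and S.B. Lindstrom. Finite recovery by extrapolation for the Douglas--Rachford method on affine subspaces. arXiv:2611.02694, 2026.
\bibitem{DT} M.N. Dao and M.K. Tam. A Lyapunov-type approach to convergence of the Douglas--Rachford algorithm. arXiv:1706.04846, 2017.
\bibitem{DHL} N. Dizon, J. Hogan and S.B. Lindstrom. Circumcentering reflection methods for nonconvex feasibility problems. \emph{Set-Valued Var. Anal.} 30, 2022.
\bibitem{GSW} A. Griewank, S. Schlenkrich and A. Walther. Optimal $r$-order of an adjoint Broyden method without the assumption of linearly independent steps. \emph{Optim. Methods Softw.} 23, 2008.
\bibitem{Jan} J. Jankowska. Theory of multivariate secant methods. \emph{SIAM J. Numer. Anal.} 16, 1979.
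\bibitem{LW} T.L. Lai and C.Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 1982.
\bibitem{LM} A.S. Lewis and J. Malick. Alternating projections on manifolds. \emph{Math. Oper. Res.} 33, 2008.
\bibitem{Lin} S.B. Lindstrom. Computable centering methods for spiraling algorithms and their duals, with motivations from the theory of Lyapunov functions. \emph{Comput. Optim. Appl.} 83, 2022.
\bibitem{NY} A.S. Nemirovsky and D.B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OR} J.M. Ortega and W.C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{Pang} C.H.J. Pang. Set intersection problems: supporting hyperplanes and quadratic programming. \emph{Math. Program.} 149, 2015.
\bibitem{Phan} H.M. Phan. Linear convergence of the Douglas--Rachford method for two closed sets. \emph{Optimization} 65, 2016.
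\bibitem{SS} \'E. Schost and P.-J. Spaenlehauer. A quadratically convergent algorithm for structured low-rank approximation. \emph{Found. Comput. Math.} 16, 2016.
\end{thebibliography}

\end{document}
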